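# On the Price of Majority Vote in High-Dimensional Byzantine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

signSGD with majority vote tolerates omniscient Byzantine workers, but the robustness that it loses in high dimension, compared with unrestricted distributed learning, has remained undetermined. We determine the loss that is inherent in voting. Let a fraction $\alpha$ of the $Q$ workers be adversarial, with $\alpha$ bounded away from $1/2$. Let the covariance of the honest gradients have top eigenvalue at most $\sigma^2$ and trace at most $r\sigma^2$. An unrestricted server reaches squared gradient norm $\Theta(\alpha\sigma^2)$. We prove that, for $\alpha\ge\sqrt{\ln K/Q}$, the optimal error floor after $K$ rounds of voting is

$$\Theta\big(\sigma^2(\alpha_*+\alpha_*^2)\big),\qquad \alpha_*=\alpha\sqrt{1+r/\ln K}.$$

The lower bound covers every randomized, adaptive voting protocol, even if exact tallies are announced. It also covers secure summation of norm-bounded updates. The upper bound holds for smooth non-convex losses and is attained by a variant of signSGD that sends one bit per coordinate. Dimension-free robustness therefore requires exponentially many rounds of voting, although a server that reads the individual bits obtains it with logarithmic overhead.

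## 1 Introduction

Distributed learning must economize on communication and survive workers that misbehave. Majority vote addresses both needs: each worker casts one bit per coordinate, and the server only counts. Bernstein et al. [BZAA19] proved that the resulting algorithm, signSGD with majority vote, tolerates blind adversaries. Mengoli, Moll, Strozzi and El-Mhamdi [MMSE25] studied omniscient, colluding adversaries. Paz, Danjou and El Mhamdi [PDE26] then showed that majority has the best robustness coefficient among deterministic binary aggregation rules.

These results leave open how a system that votes compares with one that can do anything. Mengoli et al. end with this question: in high dimension, how much robustness is lost by signSGD specifically, beyond what every scheme must lose? There is a clear benchmark. A server that inspects the individual gradients achieves an error controlled by the top eigenvalue of their covariance, with no factor of the dimension [DD21, AGG+23]. One might hope that rotations, momentum, error feedback or additional rounds would let a vote do the same.

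Our core contribution is to show that no such modification can, and to find the best guarantee that voting does allow. Voting multiplies the adversarial fraction by $\sqrt{1+r/\ln K}$, where $r$ is the effective dimension of the disagreement between honest workers.

The lower bound needs an attack that works against any protocol, including one in which there is no "wrong sign" to vote for. Our adversaries run an online learner that predicts the honest tally, and they use their ballots to make its predictions come true. The server then learns something only when the learner errs, which is rare. The matching algorithm votes on random directions and moves only along those where the slope is unusually large.

Section 2 gives the model and the algorithm. Section 3 proves both bounds. Section 4 compares them with earlier work, and Section 5 concludes and states the limitations. The appendices treat very small numbers of adversaries and servers that read individual ballots.

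## 2 Model

There are $Q$ workers, of which a fixed, unknown set of $b=\alpha Q\ge1$ are adversarial. Each honest worker $i\in\mathcal H$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. The goal is an approximate stationary point of $f=\frac1M\sum_{i\in\mathcal H}f_i$, where $M=Q-b$.

**Table 1: Key notation**

| Notation | Description |
|---|---|
| $Q,\ M,\ b$ | Numbers of all, honest and adversarial workers |
| $\alpha,\ \delta$ | Adversarial fraction and margin, with $\alpha\le\frac12-\delta$ and $\delta>0$ |
| $K,\ \ell$ | Number of rounds, $K\ge3$, and $\ell=\ln K$ |
| $\Sigma(x)$ | $\frac1M\sum_{i\in\mathcal H}(\nabla f_i(x)-\nabla f(x))(\nabla f_i(x)-\nabla f(x))^\top$ |
| $\Vert\cdot\Vert$ | Euclidean norm of a vector, operator norm of a matrix |
| $c,\ C$ | Positive absolute constants |

**Definition 2.1** (Voting Protocols). A *tally protocol* with $K$ rounds holds $Kd$ successive votes. In each vote, every worker casts a ballot and the sum of all $Q$ ballots is announced. The ballot set is either $\{-1,1\}$ or $[-1,1]$. An honest ballot may be any measurable function of the worker's identity, its private input (loss, samples and coins), the public coins and all earlier announcements. The output $\hat x$ is a function of the announcements and the public coins.

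A *majority protocol* has ballots $\pm1$ and announces only whether each sum is positive.

**Definition 2.2** (Omniscient Adversaries). The adversaries collude and cast arbitrary ballots from the ballot set. They know the losses, all randomness drawn so far, and the honest ballots of the current round. They do not know future randomness.

Our upper bound uses the following majority protocol.

> **Algorithm 1: Threshold signSGD with majority vote**
>
> **Require:** radius $R$, threshold $W$, step size $\eta$, batch size $n$, and $x_0=0$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. **Public coins.** Draw a uniformly random orthonormal basis and scale its vectors by independent $\chi_d$ lengths. The resulting $a_1,\dots,a_d$ are orthogonal, and each has law $\mathcal N(0,I_d)$.
> 2. **Worker $i$.** Compute a mini-batch gradient $\tilde g_i$ at $x_k$. For each $j$, cast $\operatorname{sign}(\langle a_j,\tilde g_i\rangle-2W+U_{ij})$, where the $U_{ij}$ are independent and uniform on $[-R,R]$.
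> 3. **Server.** Announce $o_j=1$ if the $j$-th tally is positive, and $o_j=0$ otherwise.
> 4. **Every worker.** Set $x_{k+1}=x_k-\eta\sum_j o_ja_j$.
>
> **Output** a uniformly random $\hat x\in\{x_0,\dots,x_{K-1}\}$.

## 3 Analysis

### 3.1 Assumptions and Main Result

The protocol knows $b$ and the parameters below.

**Assumption 3.1** (Smoothness and Initial Gap). The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 3.2** (Heterogeneity). For all $x$, $\|\Sigma(x)\|\le\sigma^2$ and $\operatorname{tr}\Sigma(x)\le r\sigma^2$, where $1\le r\le\min\{d,M\}$.

For $r=1$ this is the usual bound on total gradient dissimilarity [KHJ22]. For $r=\min\{d,M\}$ the trace condition is automatic, and only the spectral bound remains.

**Assumption 3.3** (Variance Bound). Stochastic gradients are independent and unbiased, with mean squared Euclidean error at most $\nu^2$.

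Let $\mathrm{Err}_K$ be the infimum, over majority protocols with $K$ rounds, of the supremum of $[\mathbb E\|\nabla f(\hat x)\|]^2$ over instances and attacks.

**Theorem 3.4** (The Price of Majority Vote). *Suppose $\sqrt{\ell/Q}\le\alpha\le\frac12-\delta$. Put $\alpha_*=\alpha\sqrt{1+r/\ell}$ and $\Phi=\sigma^2(\alpha_*+\alpha_*^2)$. Then*

$$c\min\{\Phi,\,L\Delta\}\ \le\ \mathrm{Err}_K\ \le\ \frac C\delta\left(\Phi+\frac{L\Delta+\nu^2}{\sqrt K}\right).$$

*The lower bound holds for all tally protocols. The upper bound is attained by Algorithm 1.*

For fixed $\delta$, this gives $\mathrm{Err}_K=\Theta(\Phi)$ whenever $L\Delta\ge\Phi$ and $K\ge((L\Delta+\nu^2)/\Phi)^2$. The minimum with $L\Delta$ is necessary, since $\|\nabla f(0)\|^2\le2L\Delta$.

The proofs use three standard facts [BLM13, Ver18].

- **Hoeffding.** If $S$ is a sum of $m$ independent variables in $[-1,1]$, then $\mathbb Ee^{\lambda(S-\mathbb ES)}\le e^{\lambda^2m/2}$. Hence $\mathbb P(|S-\mathbb ES|\ge\sqrt{2mt})\le2e^{-t}$.
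- **Gaussian concentration.** A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\kappa\sqrt{2t}$ with probability at most $e^{-t}$.
- **Gaussian matrices.** A standard Gaussian $m\times d$ matrix satisfies $\mathbb E\|Z\|^2\le(\sqrt m+\sqrt d)^2+1\le3(m+d)$.

### 3.2 The Damage That No Voting Protocol Can Avoid

We first show that the adversaries can hide the mean of a group of honest workers that may be much larger than their own.

**Lemma 3.5** (Hiding a Group). *Assume $\ell\le d$ and put $h=b^2/(256\ell)$. Let $\mathcal G$ be a set of $m$ honest workers, with $1\le m\le h$, and put $v=h/m^2$. Draw independently*

$$\theta\sim\mathcal N\big(0,(v-\tfrac1m)I_d\big),\qquad Z_i\sim\mathcal N(0,I_d)\quad(i\in\mathcal G).$$

*Give worker $i\in\mathcal G$ the private input $\xi_i=(X_i,\omega_i)$, where $X_i=\theta+Z_i$ and $\omega_i$ is independent of everything else. Suppose that $\omega$, the collection of public coins and other honest inputs, is independent of all these variables.*

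*Against any tally protocol with $K$ rounds, there is an attack with the following property. For every $V\sim\mathcal N(0,uI_d)$ that is a function of $\theta$ and the $Z_i$,*

$$\mathbb P\big(\|L\hat x-V\|^2\ge e^{-17}ud\big)\ge\tfrac34 .$$

*Proof.* Condition on $\omega$ throughout. Let $q=\lfloor d/\ell\rfloor\ge d/(2\ell)$. Note that $h\ge1$ forces $b\ge16$.

*The attack.* The adversaries maintain a product distribution $\mu$ for $\xi=(\xi_i)_{i\in\mathcal G}$. It starts as $\mu_0$, the law of $\xi$ when $\theta=0$. Given the earlier announcements, the subtotal of $\mathcal G$ in the current vote is a known function

$$S(\xi)=\sum_{i\in\mathcal G}\phi_i(\xi_i),\qquad|\phi_i|\le1.$$

The adversaries observe its realized value. While $|S(\xi)-\mathbb E_\mu S|>b/2$, they make a *correction*. That is, with $\varepsilon$ the sign of $S(\xi)-\mathbb E_\mu S$ and $\lambda=b/(2m)$, they replace $\mu$ by the distribution $\mu'$ with $d\mu'\propto e^{\lambda\varepsilon S}d\mu$. This is again a product distribution. Immediately after the $q$-th correction of the execution, they give up and vote arbitrarily from then on.

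If they have not given up, let $\hat S$ be the integer with the parity of $m+b$ nearest to $\mathbb E_\mu S$, with ties broken downward. The adversaries cast ballots that sum to $\hat S-S(\xi)$. This is possible because $|\hat S-S(\xi)|\le b/2+1\le b$, and the parity is correct when ballots are $\pm1$. The announced tally is then $\hat S$ plus the honest ballots from outside $\mathcal G$.

*There are few executions.* The *record* of an execution lists the vote number and sign of each correction. From the record alone, one can reconstruct by induction every function $S$, every distribution $\mu$ and every announcement, until the protocol ends or the adversaries give up. The vote numbers in a record are non-decreasing. The number of records is therefore at most

$$2^q\binom{Kd+q}{q}\le\big(2e(1+2K\ell)\big)^q\le K^{5q}\le e^{5d}.\tag{1}$$

So, unless the adversaries give up, $\hat x$ belongs to a list of at most $e^{5d}$ points that depends only on $\omega$.

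*The adversaries rarely give up.* By Hoeffding's bound, each correction satisfies, at the realized input,

$$\frac{d\mu'}{d\mu}(\xi)\ge\exp\Big(\frac{\lambda b}2-\frac{\lambda^2m}2\Big)=\exp\Big(\frac{b^2}{8m}\Big).$$

A record of length $q$ determines one final probability distribution. On every input that produces this record, its density with respect to $\mu_0$ is at least $e^{qb^2/(8m)}\ge e^{16dmv}$. These inputs therefore have $\mu_0$-measure at most $e^{-16dmv}$. By (1),

$$\mu_0(\text{give up})\le e^{5d-16dmv}.$$

Let $\bar X$ be the mean of the $X_i$. The true law of $\xi$ has density

$$\mathbb E_\theta\exp\big(m\langle\theta,\bar X\rangle-\tfrac m2\|\theta\|^2\big)\le\exp\big(\tfrac m2\|\bar X\|^2\big)$$

with respect to $\mu_0$. Under the true law $\bar X\sim\mathcal N(0,vI_d)$, so $\mathbb P(\|\bar X\|^2>8vd)\le1/8$. Since $mv\ge1$,

$$\mathbb P(\text{give up})\le\tfrac18+e^{4dmv+5d-16dmv}\le\tfrac18+e^{-7}.$$

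*The list misses $V$.* The unit ball has volume at most $(2\pi e/d)^{d/2}$, and the density of $V$ is at most $(2\pi u)^{-d/2}$. Hence $\mathbb P(\|z-V\|^2<e^{-17}ud)\le e^{-8d}$ for every fixed $z$. A union bound over the list gives total failure probability at most $\frac18+e^{-7}+e^{-3}<\frac14$. ∎

The lower bound follows by choosing how many honest workers carry the heterogeneity. It needs no lower limit on $\alpha$.

**Theorem 3.6** (Unavoidable Damage). *Let $1\le b<Q/2$ and*

$$\Pi=1+\min\left\{\frac b\ell,\ \sqrt{\frac r\ell}+\frac{\alpha r}\ell\right\}.$$

*For every tally protocol with $K$ rounds, there are quadratic losses satisfying Assumptions 3.1 and 3.2, and an attack, such that*

$$[\mathbb E\|\nabla f(\hat x)\|]^2\ge c\min\{\alpha\sigma^2\Pi,\ L\Delta\}.$$

*This holds even when each worker knows its loss exactly.*

*Proof.* By decreasing $\sigma$, we may assume $\alpha\sigma^2\Pi\le L\Delta$. We use the losses $f_i(x)=\frac L2\|x\|^2-\langle w_i,x\rangle$. If $\bar w$ is the honest mean of the $w_i$, then $\nabla f(x)=Lx-\bar w$ and the initial gap is $\|\bar w\|^2/(2L)$. The matrix $\Sigma$ is the covariance of the honest $w_i$.

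*Step 1: the classical term* [KHJ22]. Let $b$ workers behave as if they held a vector $w$ with $\|w\|^2=\sigma^2M/b$, and let all others behave as if they held $0$. The adversaries may be the former workers, or $b$ of the latter. Both instances are admissible, and their executions have the same law. Their values of $\bar w$ are $\sigma\sqrt{b/M}$ apart, so one of them has $[\mathbb E\|\nabla f(\hat x)\|]^2\ge\alpha\sigma^2/4$.

If $\ell>d$ or $h<1$, then $\Pi\le17$ and we are done. Assume otherwise.

*Step 2: a hidden group.* Fix the honest set and apply Lemma 3.5 with

$$m=\big\lfloor\min\{M,\ h,\ \sqrt{hr}\}\big\rfloor\ge1.$$

Set $w_i=sX_i$ on $\mathcal G$ and $w_i=0$ elsewhere, with $s>0$ to be chosen. Then $\bar w\sim\mathcal N(0,(\rho/d)I_d)$, where $\rho=s^2hd/M^2$.

For positive semidefinite $A$, write $\Gamma(A)=\|A\|+\operatorname{tr}(A)/r$. Assumption 3.2 holds if $\Gamma(\Sigma)\le\sigma^2$. Let $Z$ have rows $Z_i$. Since $1\le r\le d$,

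$$\mathbb E\Gamma(Z^\top Z)\le4d(1+m/r),\qquad \mathbb E\Gamma(m\theta\theta^\top)\le2dh/m.$$

We always have $M\Sigma\preceq2s^2(Z^\top Z+m\theta\theta^\top)$, and the choice of $m$ gives $\max\{1,m/r\}\le h/m$. If $m=M$, the common shift $\theta$ does not affect the covariance, so $M\Sigma\preceq s^2Z^\top Z$. Using $r\le M$ in the latter case, we obtain

$$\mathbb E\Gamma(\Sigma)\le\frac{20\rho M}m\ \text{ always},\qquad \mathbb E\Gamma(\Sigma)\le\frac{8\rho M^2}{hr}\ \text{ if }m=M.\tag{2}$$

There are three cases.

- Suppose $m<M$ and $h\le\sqrt{hr}$. Then $m/M\ge h/(2M)\ge\alpha(\Pi-1)/512$.
- Suppose $m<M$ and $\sqrt{hr}<h$. Then $\sqrt{hr}<M$, so $\alpha\sqrt{r/\ell}\le16$ and $\Pi-1\le17\sqrt{r/\ell}$. Hence $m/M\ge\sqrt{hr}/(2Q)\ge\alpha(\Pi-1)/544$.
- Suppose $m=M$. Then $\sqrt{hr}\ge Q/2$, so $\alpha\sqrt{r/\ell}\ge8$ and $\Pi-1\le2\alpha r/\ell$. Hence $hr/M^2\ge\alpha(\Pi-1)/512$.

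Choose $s$ so that $\rho=10^{-5}\alpha\sigma^2(\Pi-1)$. In every case (2) gives $\mathbb E\Gamma(\Sigma)\le0.11\sigma^2$. Also, $\mathbb E\|\bar w\|^2\le10^{-5}L\Delta$. By Markov's inequality, the instance is admissible with probability at least $0.88$.

Take $V=\bar w$ in Lemma 3.5. With probability above $1/2$, the instance is admissible and $\|\nabla f(\hat x)\|^2\ge e^{-17}\rho$. Some fixed admissible instance therefore has this error with probability at least $1/2$. Together with Step 1, this proves the theorem. ∎

The attack also applies under the assumptions of [BZAA19, MMSE25], namely identical losses and symmetric unimodal noise.

**Corollary 3.7** (Homogeneous Data). *Let all honest workers share the loss $\frac L2\|x\|^2-\langle w,x\rangle$. Suppose each accesses it only through $N$ stochastic gradients with noise $\mathcal N(0,\tau^2I_d)$. If $\ell\le d$ and $\alpha^2Q\ge512\ell$, then every tally protocol with $K$ rounds has, for some $w$ and some attack,*

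$$[\mathbb E\|\nabla f(\hat x)\|]^2\ge c\,\frac{\tau^2}N\cdot\frac{\alpha^2d}{\ell}.$$

*Proof.* A worker's oracle answers are determined by its queries and $N$ draws from $\mathcal N(w,\tau^2I_d)$. Put $w=\tau\theta/\sqrt N$, and let $X_i$ be $\sqrt N/\tau$ times the mean of these draws. The residuals about the mean are independent of $(\theta,X_i)$, so we include them in $\omega_i$. Since $h\ge2M$, Lemma 3.5 applies with $m=M$, and $v-1/M\ge\alpha^2/(512\ell)$. Take $V=w$. ∎

For small $\alpha$ and $d/Q$, an unrestricted server achieves $O(\frac{\tau^2}N(\alpha^2+d/Q))$ on this problem with high probability, using a Tukey median [DK23].

**Corollary 3.8** (Norm-Bounded Secure Aggregation). *Theorem 3.6 remains true, with a smaller $c$, when messages are vectors of Euclidean norm at most $1$, only their sums are announced, and their dimensions total at most $Kd$.*

*Proof.* Kashin's theorem [LV10] gives an absolute constant $C_0$ and, for each $p$, a $p\times2p$ matrix $A$ with the following property: $A[-1,1]^{2p}$ contains the unit ball and lies in the ball of radius $C_0$. Write each honest message as $Az_i$ with $z_i\in[-1,1]^{2p}$, and regard the entries of $z_i$ as ballots. This gives at most $2Kd$ votes.

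Run Step 2 with $b'=\lfloor b/C_0\rfloor$ adversaries. In each round it prescribes an offset $z\in[-b',b']^{2p}$. The real adversaries produce this offset by each sending $Az/b$, which has norm at most $1$. If $b'\ge1$, replacing $(b,K)$ by $(b',2K)$ changes the bound by a constant factor. Step 1 applies unchanged, and it suffices when $b'=0$. ∎

### 3.3 Convergence of Threshold signSGD Against Omniscient Adversaries

Fix a parameter $t\ge16$ and set

$$\bar\alpha=\min\Big\{1,\frac{b+\sqrt{2Mt}}M\Big\},\qquad D=1+\frac rt,\qquad\beta=\min\Big\{\bar\alpha\sqrt D,\frac\delta2\Big\},$$

$$R^2=\frac{12\sigma^2(r+t)}\beta+\frac{e^t}{\bar\alpha^2}\Big(\frac{L\Delta}K+\frac{8\nu^2}{\delta n}\Big),\qquad W=16\bar\alpha R,\qquad\eta=\frac W{3L(d+t)}.\tag{3}$$

The expected ballot is a clipped slope, so the main task is to control the bias caused by clipping. As a function of the direction, this bias is odd and has a small Lipschitz constant. Gaussian concentration then bounds it with no factor of the dimension.

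**Lemma 3.9** (Accuracy of a Vote). *Fix the current point $x$. Consider the vote on a direction $a\sim\mathcal N(0,I_d)$, and let $Y=\langle a,\nabla f(x)\rangle$. There is an event $\mathcal E$ of probability at least $1-7e^{-t}$ on which $\|a\|^2\le3(d+t)$ and, whatever the adversaries do,*

$$Y>3W\ \Rightarrow\ o=1,\qquad Y<W\ \Rightarrow\ o=0.$$

*Proof.* All sums run over honest workers. Write

$$y_i=\nabla f_i(x)-\nabla f(x),\qquad u_i=\langle a,y_i\rangle,\qquad e_i=\langle a,\tilde g_i-\nabla f_i(x)\rangle.$$

Let $\psi$ denote clipping to $[-R,R]$. Given $a$ and the mini-batches, the honest subtotal $S$ has mean

$$S^*=\frac1R\sum_i\psi(Y-2W+u_i+e_i).$$

We let $\mathcal E$ be the intersection of the events in (i)–(iv).

(i) *Spread.* Let $\mathcal C=\{a:a^\top\Sigma(x)a\le\beta R^2/4\}$, a closed symmetric convex set. We have $\beta R^2/4\ge3\sigma^2(r+t)\ge\sigma^2(\sqrt r+\sqrt{2t})^2$. By Gaussian concentration, $a\in\mathcal C$ and $\|a\|^2\le3(d+t)$, except with probability $2e^{-t}$. On $\mathcal C$, at most $\beta M$ workers have $|u_i|>R/2$.

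(ii) *Bias.* Since $\sum_iu_i=0$, the bias is

$$B(a):=\frac1M\sum_i\psi(u_i)=\frac1M\sum_i(\psi(u_i)-u_i).$$

Along a segment in $\mathcal C$ with unit direction $z$, this function is piecewise linear. Each slope equals $-\frac1M\sum_{i\in J}\langle y_i,z\rangle$, where the set $J$ of clipped workers has size at most $\beta M$. By Cauchy–Schwarz, $B$ is $\sigma\sqrt\beta$-Lipschitz on $\mathcal C$.

Compose $B$ with the Euclidean projection onto $\mathcal C$. The result is odd and $\sigma\sqrt\beta$-Lipschitz on all of $\mathbb R^d$, so it has Gaussian mean zero. Outside a further event of probability $2e^{-t}$, we therefore have

$$|B(a)|\le\sigma\sqrt{2\beta t}\le\bar\alpha R.$$

The last step uses $\bar\alpha^2R^2\ge12\sigma^2t\bar\alpha^2D/\beta\ge12\sigma^2t\beta$.

(iii) *Gradient noise.* By Markov's inequality, except with probability $e^{-t}$,

$$\frac1M\sum_ie_i^2\le\frac{e^t\nu^2}n\le\frac{\delta\bar\alpha^2R^2}8\le\min\Big\{\bar\alpha^2R^2,\frac{\beta R^2}4\Big\}.$$

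Then $\frac1M\sum_i|e_i|\le\bar\alpha R$, and at most $\beta M$ workers have $|e_i|>R/2$.

(iv) *Ballot noise.* Except with probability $2e^{-t}$, we have $|S-S^*|<\sqrt{2Mt}$.

Now assume $\mathcal E$ and $Y>3W$. We show that $S>b$, which forces $o=1$.

Suppose first that $\bar\alpha\le1/8$. Put $W_0=4\bar\alpha R\le\min\{W,R/2\}$. The function $\psi$ is non-decreasing and $1$-Lipschitz, and $\psi(W_0+u_i)=W_0+\psi(u_i)$ whenever $|u_i|\le R/2$. Since $\beta\le1/4$,

$$\frac{RS^*}M\ge\frac1M\sum_i\psi(W_0+u_i)-\bar\alpha R\ge B(a)+(1-\beta)W_0-\bar\alpha R\ge\bar\alpha R.\tag{4}$$

Thus $S^*\ge b+\sqrt{2Mt}$, and (iv) gives $S>b$.

Suppose instead that $\bar\alpha>1/8$. Then $W>2R$, so every worker with $|u_i|,|e_i|\le R/2$ votes $+1$. Hence $S\ge(1-4\beta)M\ge(1-2\delta)M>b$.

If $Y<W$, the same argument with signs reversed gives $S<-b$. ∎

**Theorem 3.10** (Non-convex Convergence Rate). *Under Assumptions 3.1–3.3, for every $t\ge16$ and every attack, Algorithm 1 with the parameters (3) satisfies*

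$$\left[\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|\right]^2\le\frac C\delta\left[\sigma^2\big(\bar\alpha\sqrt D+\bar\alpha^2D\big)+e^t\Big(\frac{L\Delta}K+\frac{\nu^2}n\Big)\right].$$

*Proof.* Condition on the history before round $k$. Put $\gamma=\|\nabla f(x_k)\|$ and $Y_j=\langle a_j,\nabla f(x_k)\rangle\sim\mathcal N(0,\gamma^2)$. By smoothness and orthogonality,

$$f(x_k)-f(x_{k+1})\ge\eta\sum_jG_j,\qquad G_j=o_j\Big(Y_j-\frac{L\eta}2\|a_j\|^2\Big).$$

On the event $\mathcal E_j$ of Lemma 3.9, we have $L\eta\|a_j\|^2\le W$, and $o_j=1$ implies $Y_j\ge W$. Consequently, for every attack,

$$G_j\ge\tfrac12Y_j\mathbf 1\{Y_j>3W\}-\mathbf 1_{\mathcal E_j^c}\Big(\tfrac32|Y_j|+\tfrac{L\eta}2\|a_j\|^2\Big).$$

Take expectations, using Cauchy–Schwarz, $\mathbb E\|a_j\|^4\le4d^2$ and $L\eta d\le W/3$:

$$\mathbb EG_j\ge\frac\gamma{2\sqrt{2\pi}}e^{-9W^2/(2\gamma^2)}-\sqrt7\,e^{-t/2}\Big(\frac{3\gamma}2+\frac W3\Big).$$

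Let $\epsilon=3W\sqrt{2/t}$. By treating $\gamma\ge\epsilon$ and $\gamma<\epsilon$ separately, we see that the first term is at least $e^{-t/4}(\gamma-\epsilon)/6$. For $t\ge16$ we have $\sqrt7e^{-t/4}\le1/(5\sqrt t)$, so the subtracted term is at most $e^{-t/4}(\gamma/12+\epsilon/6)$. Hence

$$\mathbb EG_j\ge e^{-t/4}(\gamma-4\epsilon)/12.$$

Sum over $j$ and $k$. The total expected decrease of $f$ is at most $\Delta$, and $W^2\ge256e^tL\Delta/K$. Therefore

$$\frac1K\sum_k\mathbb E\|\nabla f(x_k)\|\le4\epsilon+\frac{36(1+t/d)e^{t/4}L\Delta}{WK}\le\frac{18W}{\sqrt t}.$$

Square this bound and substitute (3), using $\bar\alpha^2D/\beta=\max\{\bar\alpha\sqrt D,\,2\bar\alpha^2D/\delta\}$. ∎

*Proof of Theorem 3.4.* Since $b\ge\sqrt{Q\ell}$ and $r\le Q$, the ratio $b/\ell$ is at least each of $\sqrt{r/\ell}$ and $\alpha r/\ell$. Hence $\alpha\sigma^2\Pi\ge c\Phi$, and Theorem 3.6 gives the lower bound.

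For the upper bound, take $n=K$ and $t=\max\{16,\ell/2\}$ in Theorem 3.10. Then $\bar\alpha\le10\alpha$, $D\le2(1+r/\ell)$ and $e^t\le e^{16}\sqrt K$. ∎

The following remarks assume that $\delta$ is fixed and that $L\Delta$ exceeds the error under discussion by a sufficiently large constant factor.

**Three Regimes.** For $r\le\ell$, the floor is the unrestricted optimum $\alpha\sigma^2$. In particular, voting loses only a constant factor when total dissimilarity is the only information available. For $\ell\le r\le\ell/\alpha^2$, the floor is $\alpha\sigma^2\sqrt{r/\ell}$, and the hard instances concentrate the heterogeneity on about $\alpha_*Q$ workers. For larger $r$, the floor is $\alpha^2\sigma^2r/\ell$.

**Very Large Models.** Suppose $d\ge Q$ and only the spectral bound is assumed. Then $r=M$ and $\Pi=\Theta(1+b/\ell)$. The floor is at least of order $\sigma^2(b+b^2/\ln K)/Q$, against $\sigma^2b/Q$ for an unrestricted server. About $\sqrt{Q\ln K}$ adversaries already force an error of order $\sigma^2$.

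**The Source of the Loss.** By Theorem 3.6, reaching $O(\alpha\sigma^2)$ through tallies takes $\exp(\Omega(\min\{b,r\}))$ rounds. A server that reads individual one-bit ballots needs only a logarithmic factor more rounds than gradient descent (Appendix B). The loss is therefore caused by summing the ballots. One-bit messages alone do not cause it.

## 4 Comparative Analysis

### 4.1 Majority Vote and Robust Aggregation

The analyses in [BZAA19, JLH+25, MMSE25] give convergence guarantees for particular sign-based algorithms. The guarantee of [MMSE25] requires $\alpha<1-1/(2p)$, where $p$ is the probability that an honest sign is correct. Under fixed Gaussian noise, $p$ tends to $1/2$ near a stationary point. Paz et al. [PDE26] remove this condition for homogeneous data with growing batches.

The optimality theorem of [PDE26] concerns a single aggregation step. It measures the distance to the mean of the honest *sign vectors*, relative to their total variance, and its coefficient does not depend on $d$. Theorem 3.4 concerns the final learning error and optimizes over all encodings and interactions. The dimension appears because the benchmark is the top eigenvalue.

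Losses of order $\sqrt d$ were known for specific rules, such as Krum and the geometric median [EGR18, LRV16]. Our lower bound applies to a whole communication model. Through Corollary 3.8, it includes one-step centered clipping [KHJ21] with any choice of centers, radii and worker momentum.

### 4.2 Manipulation Attacks and Statistical Queries

The closest impossibility results are those of Cheu, Smith and Ullman [CSU21] and Acharya, Sun and Zhang [ASZ21]. They show that local privacy or short messages amplify manipulation by a square root of the domain size, for non-interactive estimation and testing. Our protocols are fully interactive, and we determine how much further interaction helps.

A corrupted tally resembles a statistical query of tolerance $\alpha$. Feldman, Guzmán and Vempala [FGV17] and Feldman [Fel17a] study mean estimation in that model under bounds on the norm or the total variance. For a Gaussian population and $T$ queries, a routine union bound gives a Euclidean error of order at least $\alpha\sqrt{d/\ln T}$. Lemma 3.5 replaces $\ln T$ by the sharp $\ln(T/d)$, and handles finitely many workers with memory and individual voting rules. To our knowledge, the intermediate regime and the matching algorithm are also new.

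Several ingredients are borrowed. The correction rule is the multiplicative weights update, used lazily as in [HR10] and applied to statistical queries in [Fel17b]. Counting executions by their corrections follows the description-length arguments of [DFH+15]. Adding noise before taking signs appears in [CCS+20, JLH+25]. Random rotations and Kashin representations are used for mean estimation in [FGV17].

## 5 Conclusion

We have determined the robustness lost by learning through votes. Up to constants, $K$ rounds of voting turn an adversarial fraction $\alpha$ into $\alpha\sqrt{1+r/\ln K}$. A thresholded form of signSGD attains this bound, and announcing exact tallies does not improve it.

**Limitations.** For $b<\sqrt{r\ell}$, our bounds match only up to a factor $\ln Q$ (Appendix A). We have not determined the sharp dependence on $\delta$. The lower bound assumes that every worker may cast any valid ballot in every vote. It does not cover servers that open the tallies of subgroups, or that verify ballots against committed data. Algorithm 1 uses known problem parameters, dense rotations and large constants, and we make no empirical claim about it.

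## Appendix A: Few Adversaries

The condition $b\ge\sqrt{Q\ell}$ in Theorem 3.4 lets us absorb the randomness of the ballots. Deterministic counting removes this condition at a polylogarithmic cost.

**Proposition A.1.** *For all $1\le b\le(\frac12-\delta)Q$, some majority protocol with $O(K\ln^2Q)$ rounds satisfies*

$$[\mathbb E\|\nabla f(\hat x)\|]^2\le\frac C\delta\left[\alpha\sigma^2\Big(1+\min\Big\{\frac{b\ln Q}\ell,\ \sqrt{\frac r\ell}+\frac{\alpha r}\ell\Big\}\Big)+\frac{L\Delta+\nu^2}{\sqrt K}\right].$$

For fixed $\delta$ and $K\ge\ln Q$, this floor matches Theorem 3.6 up to a constant when $b\ge\sqrt{r\ell}$, and up to $O(\ln Q)$ always.

*Proof.* *Counting by majority.* Split the workers into three groups of size at most $\lfloor Q/2\rfloor$. Suppose the members of a group $J$ hold bits, and $z$ of its honest members hold a one.

To test a level $y\in\{1,\dots,|J|\}$, let the members of $J$ vote their bits. Let $\lfloor Q/2\rfloor+1-y$ designated outsiders vote $+1$, and let the other outsiders vote $-1$. A positive tally implies $z\ge y-b$, and any other tally implies $z\le y-1+b$. Declare level $0$ to pass and level $|J|+1$ to fail. Binary search finds a passing level whose successor fails, and this level is within $b$ of $z$.

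Apply this to each group and to each of the first $\lceil\log_2Q\rceil$ binary digits of numbers in $[0,1]$. With $O(\ln^2Q)$ votes, we obtain their honest sum to within $3b+1\le4b$. After rescaling, we obtain the quantity $S^*$ of Lemma 3.9 to within $8b$.

*The second term of the minimum.* Take $n=K$ and $t=\max\{16,\ell/2\}$, and redefine $\bar\alpha=\min\{1,9b/M\}$. If $\bar\alpha>1/8$, keep Algorithm 1, since that case of Lemma 3.9 does not use (iv). Otherwise, set $o=1$ exactly when the estimate of $S^*$ is positive. Inequality (4) gives $S^*\ge9b$ when $Y>3W$, and symmetrically $S^*\le-9b$ when $Y<W$. So Lemma 3.9 and Theorem 3.10 hold with the new $\bar\alpha\le18\alpha$.

*The first term of the minimum.* If $\bar\alpha>1/8$, then $b\ge cr$ and the bound just proved suffices. Otherwise, set $\beta=\bar\alpha$ and replace the first summand of $R^2$ in (3) by

$$16\sigma^2M\Big(\ln(2M)+\frac t{9b}\Big).$$

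Let $H(a)$ be the Euclidean norm of the $9b$ largest values $|u_i|$. This is a $\sigma\sqrt M$-Lipschitz seminorm. Since $\|y_i\|\le\sigma\sqrt M$,

$$\mathbb EH\le\sqrt{9b}\ \mathbb E\max_i|u_i|\le\sigma\sqrt{18bM\ln(2M)}.$$

The symmetric convex set $\mathcal C=\{a:H(a)^2\le9bR^2/4\}$ therefore has Gaussian measure at least $1-e^{-t}$. On it, at most $\beta M=9b$ of the values $|u_i|$ exceed $R/2$. Also, $\bar\alpha^2R^2\ge16\sigma^2\beta t$ and $\beta\le1/4$. These are the properties used to derive (4), so the proofs go through. The resulting floor is $O(\alpha\sigma^2(1+b\ln Q/t))$. ∎

## Appendix B: Reading Individual Ballots

For completeness, we record the standard benchmark (compare [AGG+23]) in a form that uses one-bit messages.

**Proposition B.1.** *Let $\nu=0$ and $T=\lceil L\Delta/(\alpha\sigma^2)\rceil$. A server that reads individual ballots achieves $\mathbb E\|\nabla f(\hat x)\|^2=O(\alpha\sigma^2/\delta)$ in $O(T\ln(QT))$ rounds.*

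*Proof.* At each of $T$ steps, every worker sends its gradient rounded to Euclidean accuracy $\sigma\sqrt\alpha$. The rounded honest vectors have covariance of norm at most $4\sigma^2$. The server averages any $M$ messages with this property and takes a gradient step of size $1/L$.

By Cauchy–Schwarz, deleting at most $b$ of $M$ such vectors moves their mean by at most $2\sigma\sqrt{b/(M-b)}$. Apply this to the chosen set and to the honest set, passing through their intersection. The gradient error is then at most some $\epsilon$ with $\epsilon^2=O(\alpha\sigma^2/(1-2\alpha))$.

Each step decreases $f$ by at least $(\|\nabla f(x_k)\|^2-\epsilon^2)/(2L)$. The average squared gradient norm is therefore at most $\epsilon^2+2L\Delta/T$. The same inequality bounds all honest gradients along the path by $\sqrt{2L\Delta+T\epsilon^2}+\sigma\sqrt M$. A $\sigma\sqrt\alpha$-net of that ball has $(QT)^{O(d)}$ points, so each step takes $O(\ln(QT))$ rounds. ∎
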